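# Poisson limits in geometric extremes from the strong law of large numbers

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an elementary proof of the theorem of Papastathopoulos, De Monte, Campbell and Rue that a random sample in $\mathbb R^d$, with radii recentred and rescaled according to direction, converges to a Poisson point process. The renormalised samples of all sizes, and their limit, are built from one sequence of Poisson arrival times. By the strong law of large numbers, each atom converges and only finitely many atoms ever meet a given compact set. It then remains to pass to the limit in a finite sum. No Laplace functional is computed and no convergence criterion for point processes is used. The argument yields almost sure convergence, works under a weaker domination condition, and does not require a locally compact state space.

## 1 Introduction

Floods and storms often do their damage through several variables at once, and the dangerous combinations need not lie in a single direction of the sample space. Poisson point process limits provide the usual justification for extrapolating to such events. The classical limit, under multivariate regular variation (de Haan and Resnick 1977), normalises all directions by the same amount. It therefore says little about directions in which the tail is comparatively light.

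The geometric approach (Nolde and Wadsworth 2022, Wadsworth and Campbell 2024) lets the tail of the radius depend on the direction. Within this approach, Papastathopoulos, De Monte, Campbell and Rue (2023), hereafter PDCR, obtain a Poisson limit with direction-dependent location, scale and shape. This is their main result, Theorem 2, and it underlies their radial generalised Pareto distributions and the extrapolation of their return sets.

Their proof, the only one known to us, has two stages. Dominated convergence first gives vague convergence of the mean measures. The Poisson limit is then taken from the general equivalence between convergence of mean measures and convergence of empirical point processes. That equivalence is proved with Laplace functionals; see Resnick (1987, Proposition 3.21) for locally compact spaces, and Dombry and Eyi-Minko (2011, Proposition 2.1) for a statement on complete separable metric spaces. In the related setting of extremal quantile regression, Chernozhukov (2005) uses another general criterion, based on mean measures and void probabilities.

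In this paper, we dispense with such criteria. We order the observations by how extreme they are within their own direction, as measured by a conditional quantile level. These levels are uniform and independent of the directions, so sorting them leaves the directions independent and identically distributed. Written as ratios of Poisson arrival times, the sorted levels converge one at a time. The domination hypothesis ensures that only finitely many of them matter.

The tools are classical. Our closest precedent is the proof of the stable limit theorem by LePage, Woodroofe and Zinn (1981), from which we take the combination of this representation of order statistics with the strong law. LePage, Podgórski and Ryznar (1997) give a version that retains the time order of the sample. Quantile couplings for threshold exceedances are developed by Bobbia, Dombry and Varron (2019, 2020), who treat covariates under a uniform proportional tail condition. Our contribution is to apply the representation to conditional levels, where it proves the whole theorem of PDCR without uniformity or continuity in the direction.

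Section 2 contains the construction, the theorem and a comparison of hypotheses. Section 3 compares the two proofs. All proofs are in Appendix A.

## 2 Theory

### 2.1 Notation and background

*Radii and directions.* Let $X$ be a random vector in $\mathbb R^d\setminus\{0\}$, with radius $R=\|X\|$ and direction $W=X/\|X\|$. Write $\sigma$ for the law of $W$ and $S$ for the support of $\sigma$. The functions $a_n>0$, $b_n$ and $\xi$ on $S$ are real-valued and Borel.

*State space.* For $\xi\in\mathbb R$, let $\mathbb E_\xi=\{z\in\mathbb R:1+\xi z>0\}$, and let $\overline{\mathbb E}_\xi$ be this open interval together with its right endpoint, which may be $\infty$. The state space, denoted by $\overline{\mathbb E}^d$ in PDCR, is
$$
E=\{(z,w):w\in S,\ z\in\overline{\mathbb E}_{\xi(w)}\},
$$
with the topology inherited from $(-\infty,\infty]\times S$. Atoms falling outside the state space are discarded, and test functions are set to zero there. Measures on $\overline{\mathbb E}_\xi$ are extended by zero.

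*Convergence of measures.* We write $M_+$ and $M_p$ for the measures and point measures that are finite on compact sets, $\delta[x]$ for the unit mass at $x$, and $m(h)=\int h\,dm$. Vague convergence $m_n\xrightarrow{v}m$ means that $m_n(h)\to m(h)$ for every $h$ in $C_K^+$, the class of nonnegative continuous functions with compact support. On $\overline{\mathbb E}_\xi$ this is the same as $m_n(B)\to m(B)$ for all relatively compact Borel sets with $m(\partial B)=0$. On $E$ we verify both formulations for the mean measures.

Weak convergence $\xrightarrow{w}$ of random point measures means convergence of the expectations of bounded, measurable, vaguely continuous functionals. These include $m\mapsto e^{-m(h)}$ for $h\in C_K^+$, the functionals used in the definition of PDCR.

*Poisson processes.* Let $\Gamma_1<\Gamma_2<\cdots$ be the partial sums of independent unit exponential variables. We quote two facts (Last and Penrose 2017, Chapters 5 and 7), which serve only to identify the law of the limit.

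- If $Y_1,Y_2,\dots$ are independent with law $m$, and independent of $(\Gamma_k)$, then $\sum_k\delta[(\Gamma_k,Y_k)]$ is a Poisson process with intensity $du\,m(dy)$, $u>0$.
- The image of a Poisson process under a measurable map is a Poisson process, whose intensity is the image of the original intensity.

### 2.2 Convergence to a Poisson point process

Let $(R_i,W_i)$, $i\ge1$, be independent copies of $(R,W)$, and put
$$
Z_{n,i}=\frac{R_i-b_n(W_i)}{a_n(W_i)},\qquad
P_n=\sum_{i=1}^n\delta\Big[\Big(Z_{n,i},\,W_i,\,\frac{i}{n+1}\Big)\Big].
$$
On $\overline{\mathbb E}_{\xi(w)}$, define the measures
$$
\nu_{n,w}=n\,\mathbb P(Z_{n,1}\in\cdot\mid W_1=w),\qquad
\nu_{\infty,w}(dz)=[1+\xi(w)z]^{-1-1/\xi(w)}\,dz .
$$
Expressions at $\xi(w)=0$ are read as limits. For $1\le n\le\infty$, set
$$
\Lambda_{n,w}(z)=\nu_{n,w}([z,\infty]),\qquad
\nu_n(dz,dw)=\nu_{n,w}(dz)\,\sigma(dw).
$$
For finite $n$, we have $\Lambda_{n,w}\le n$ and $\nu_n=n\,\mathbb P\{(Z_{n,1},W_1)\in\cdot\}$ on $E$. The limiting tail function is $\Lambda_{\infty,w}(z)=[1+\xi(w)z]^{-1/\xi(w)}$ for $z\in\mathbb E_{\xi(w)}$.

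**Assumption 1.** There are a Borel set $S_0\subseteq S$ with $\sigma(S_0)=1$ and a $\sigma$-integrable function $D\ge0$ such that:

(a) for every $w\in S_0$, $\nu_{n,w}\xrightarrow{v}\nu_{\infty,w}$ in $M_+(\overline{\mathbb E}_{\xi(w)})$;

(b) for every compact $K\subseteq E$ there is a constant $c_K$ with
$$
\Lambda_{n,w}(z)\le c_K D(w)\qquad\text{for all } n\in\mathbb N \text{ and all } (z,w)\in K \text{ with } w\in S_0 .
$$

The hypothesis of PDCR implies Assumption 1; see Proposition 1 below.

The construction uses the inverses of the tail functions. For $u>0$ and $1\le n\le\infty$, let
$$
Q_n(u,w)=\sup\{z\in\mathbb R:\Lambda_{n,w}(z)\ge u\},\qquad \sup\varnothing=-\infty .
$$
In particular,
$$
Q_\infty(u,w)=\frac{u^{-\xi(w)}-1}{\xi(w)}\in\mathbb E_{\xi(w)}.
$$
Take directions $V_k\sim\sigma$ and times $T_k$ uniform on $(0,1)$, independent of each other and of $(\Gamma_k)$. For $k\le n$, define the level and the rank
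$$
U_{n,k}=\frac{n\,\Gamma_k}{\Gamma_{n+1}},\qquad \pi_n(k)=\#\{j\le n:T_j\le T_k\},
$$
and set
$$
\widetilde P_n=\sum_{k=1}^n\delta\Big[\Big(Q_n(U_{n,k},V_k),\,V_k,\,\frac{\pi_n(k)}{n+1}\Big)\Big],\qquad
P=\sum_{k=1}^\infty\delta\big[\big(Q_\infty(\Gamma_k,V_k),\,V_k,\,T_k\big)\big]. \tag{1}
$$

**Theorem 1.** *Under Assumption 1, the following hold as $n\to\infty$.*

*(i) $\nu_n\xrightarrow{v}\nu_\infty$ in $M_+(E)$.*

*(ii) $P_n\xrightarrow{w}P$ in $M_p(E\times(0,1))$, and $P$ is a Poisson point process with intensity*
$$
[1+\xi(w)z]_+^{-1-1/\xi(w)}\,dz\,\sigma(dw)\,dt .
$$

*(iii) Each $\widetilde P_n$ has the law of $P_n$, and $\widetilde P_n\xrightarrow{v}P$ almost surely.*

The proof occupies Appendices A.1 and A.2. Parts (i) and (ii) are the conclusions of Theorem 2 of PDCR. Part (iii) is stronger than the convergence in (ii), and is the means by which we prove it.

### 2.3 Relation between the domination conditions

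PDCR assume Assumption 1(a) together with a bound in total variation. They require a $\sigma$-integrable function $\Delta$ such that, whenever $-\infty<r\le s\le\infty$,
$$
|\nu_{n,w}-\nu_{\infty,w}|([r,s])\le\Delta(w)\qquad\text{for all } n\ge n_0(r,s). \tag{2}
$$
They also suppose that the origin belongs to the support of $X$, which we do not need.

**Proposition 1.** *Condition (2) implies Assumption 1(b) with $D=1+2\Delta$. Hence Theorem 1 contains Theorem 2 of PDCR.*

See Appendix A.3 for the proof.

**Remark 1.** Assumption 1(b) is strictly weaker than (2). If $\xi(w)>0$ and $r\le-1/\xi(w)$, then $\nu_{\infty,w}([r,\infty])=\infty$, whereas $\nu_{n,w}$ is finite. Read literally, (2) therefore excludes heavy tails. Assumption 1 admits them. For example, take $\mathbb P(R>r\mid W)=1/(1+r)$, $a_n=n$, $b_n=n-1$ and $\xi=1$. Then $\Lambda_{n,w}(z)=\min\{n,1/(1+z)\}$ for $z>-1$, and $D=1$ suffices.

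**Remark 2.** Exceedances of the quantile sets of PDCR need no domination hypothesis. If $b_n(w)$ is the $(1-1/n)$-quantile of $R$ given $W=w$, then $\Lambda_{n,w}(z)\le1$ for all $z>0$. The proof uses Assumption 1(b) only on the compact set carrying the test function. Theorem 1 thus holds on $E\cap\{z>0\}$ under Assumption 1(a) alone.

## 3 Discussion

The argument printed in PDCR is short because it proves part (i) and takes part (ii) from the general theory. Written out, that theory requires three further steps:

1. proving vague convergence of the mean measures after the time coordinate is added;
2. factorising the Laplace functional, expanding its logarithm and bounding the remainder;
3. passing from Laplace functionals to all bounded continuous functionals, by tightness and uniqueness.

The third step can be omitted if, as in PDCR, convergence of Laplace functionals is taken as the definition.

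The present proof uses none of these steps. Part (i) is still a single application of dominated convergence. The simplification lies in part (ii), which becomes termwise convergence of a finite sum and no longer depends on part (i). Each hypothesis also has a direct meaning in (1): Assumption 1(a) makes each atom converge, and Assumption 1(b) keeps all but finitely many atoms out of any compact set.

Avoiding the general theory also removes the need to check its topological hypotheses, which can fail here. Suppose that $S$ is the circle, with $\xi=-1$ on a closed half-circle and $\xi=-1/2$ elsewhere. If $w_0$ is an endpoint of that half-circle, then $(1,w_0)$ has no compact neighbourhood in $E$. The proof below covers this case without change.

# APPENDIX

## A Proofs

### A.1 Properties of the inverse tail functions

Parts (a) and (b) of the following lemma are standard properties of quantile functions; compare de Haan and Ferreira (2006, Lemma 1.1.1). We include their proofs.

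**Lemma 1.** *Let Assumption 1 hold.*

*(a) For $1\le n\le\infty$, the image of $du\,\sigma(dw)$ under $(u,w)\mapsto(Q_n(u,w),w)$ agrees with $\nu_n$ on $E$.*

*(b) If $w\in S_0$ and $u_n\to u\in(0,\infty)$, then $Q_n(u_n,w)\to Q_\infty(u,w)$. In particular, $(Q_n(u_n,w),w)\in E$ for large $n$.*

*(c) If $K\subseteq E$ is compact, $w\in S_0$, $1\le n\le\infty$ and $(Q_n(u,w),w)\in K$, then $u\le c_KD(w)$.*

*Proof.* Each $\Lambda_{n,w}$ is nonincreasing and left-continuous, and tends to zero at $\infty$. Hence $Q_n<\infty$ and, for real $z$,
$$
Q_n(u,w)\ge z\iff u\le\Lambda_{n,w}(z). \tag{A.1}
$$
This also shows that $Q_n$ is jointly measurable. Assumption 1(a), applied to the compact interval $[z,\sup\mathbb E_{\xi(w)}]$, gives
$$
\Lambda_{n,w}(z)\to\Lambda_{\infty,w}(z),\qquad w\in S_0,\ z\in\mathbb E_{\xi(w)}. \tag{A.2}
$$

(a) By (A.1), the set $\{u>0:Q_n(u,w)\ge z\}$ has length $\nu_{n,w}([z,\infty])$. These values are finite for $z\in\mathbb E_{\xi(w)}$ and determine a measure on $\overline{\mathbb E}_{\xi(w)}$. Now integrate over $w$.

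(b) Take $z<Q_\infty(u,w)<z'$ in the open interval $\mathbb E_{\xi(w)}$. Then $\Lambda_{\infty,w}(z')<u<\Lambda_{\infty,w}(z)$. By (A.2), $\Lambda_{n,w}(z')<u_n<\Lambda_{n,w}(z)$ for large $n$, and (A.1) gives $z\le Q_n(u_n,w)<z'$.

(c) Put $z=Q_n(u,w)$ in (A.1) to get $u\le\Lambda_{n,w}(z)\le c_KD(w)$. The last inequality is Assumption 1(b), which extends to $n=\infty$ by (A.2). ∎

### A.2 Proof of Theorem 1

*Mean measures.* Let $h$ be a bounded Borel function on $E$ that vanishes outside a compact set $K$ and is continuous $\nu_\infty$-almost everywhere. By Lemma 1(a),
$$
\nu_n(h)=\int_S\int_0^\infty h(Q_n(u,w),w)\,du\,\sigma(dw),\qquad 1\le n\le\infty .
$$
By Lemma 1(c), the integrands vanish almost everywhere outside $\{u\le c_KD(w)\}$, a set of finite measure $c_K\sigma(D)$. In particular $\nu_\infty(K)<\infty$. By Lemma 1(b), they converge almost everywhere to the integrand for $n=\infty$. Bounded convergence proves (i), for test functions and continuity sets alike.

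*Laws of $\widetilde P_n$ and $P$.* The density of $(\Gamma_1,\dots,\Gamma_{n+1})$ is $e^{-x_{n+1}}$ on $\{0<x_1<\dots<x_{n+1}\}$. It is constant in $x_1,\dots,x_n$, so $(U_{n,1},\dots,U_{n,n})$ is uniform on $\{0<u_1<\dots<u_n<n\}$. The ranks $\pi_n$ form a uniform random permutation, independent of the levels and the directions.

Placing $(U_{n,k},V_k)$ in position $\pi_n(k)$ therefore gives $n$ independent pairs, each with law $n^{-1}du\,\sigma(dw)$ on $(0,n)\times S$. Since $Q_n(u,w)=-\infty$ for $u>n$, Lemma 1(a) shows that their images under $(u,w)\mapsto(Q_n(u,w),w)$ have law $\nu_n/n$ on $E$. So do the independent pairs $(Z_{n,i},W_i)$. Hence $\widetilde P_n$ has the law of $P_n$.

By Lemma 1(a) and the two facts in Section 2.1, $P$ is a Poisson process with intensity $\nu_\infty(dz,dw)\,dt$, as stated in (ii).

*Convergence.* With probability one, every $V_k$ lies in $S_0$ and the strong law of large numbers gives
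$$
\frac{\Gamma_k}{k}\to1,\qquad \frac{D(V_k)}{k}\to0,\qquad \lim_{n\to\infty}\frac{\pi_n(k)}{n+1}=T_k\quad\text{for every }k. \tag{A.3}
$$
The second limit holds because the averages of the $D(V_k)$ converge to a finite limit. The third is the strong law for the indicators of $\{T_j\le T_k\}$, $j\ne k$, conditionally on $T_k$. Fix such an outcome, and let $M=\sup_n\Gamma_{n+1}/n$, so that $1\le M<\infty$.

Let $K\subseteq E$ be compact. If the $k$th atom of $P$, or of any $\widetilde P_n$, lies in $K\times(0,1)$, then Lemma 1(c) gives
$$
\Gamma_k\le M c_K D(V_k).
$$
This inequality does not involve $n$, and by (A.3) it fails for all $k$ beyond some $k_0$. Thus $P$ is finite on compact sets. For $h\in C_K^+(E\times(0,1))$ supported in $K\times(0,1)$ and $n\ge k_0$,
$$
\widetilde P_n(h)=\sum_{k\le k_0}h\Big(Q_n(U_{n,k},V_k),V_k,\frac{\pi_n(k)}{n+1}\Big)
\longrightarrow\sum_{k\le k_0}h\big(Q_\infty(\Gamma_k,V_k),V_k,T_k\big)=P(h).
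$$
Here each term converges by (A.3) and Lemma 1(b), because $U_{n,k}\to\Gamma_k$. The outcome was fixed before $K$ and $h$ were chosen, so (iii) follows.

Finally, if $\Phi$ is bounded, measurable and vaguely continuous, then $\mathbb E\,\Phi(P_n)=\mathbb E\,\Phi(\widetilde P_n)\to\mathbb E\,\Phi(P)$ by bounded convergence. This proves (ii). ∎

### A.3 Proof of Proposition 1

Let $K\subseteq E$ be compact. Choose an integer $r$ smaller than every first coordinate in $K$, and put $n_0=n_0(r,\infty)$. For $(z,w)\in K$ and $n\ge n_0$, two applications of (2) give
$$
\Lambda_{n,w}(z)\le\Lambda_{\infty,w}(z)+\Delta(w)\le\Lambda_{n_0,w}(z)+2\Delta(w)\le n_0+2\Delta(w).
$$
For $n<n_0$, the last bound holds because $\Lambda_{n,w}\le n$. Assumption 1(b) follows with $c_K=n_0$ and $D=1+2\Delta$. Only countably many instances of (2) are used over all $K$, so it is enough that each holds for $\sigma$-almost every $w$. ∎
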